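# Shortest Among the Cheapest Plans in the Parallel Blocks World

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning with action costs and parallel actions allows one to ask for a shortest among the cheapest plans. In this paper, we study how much shorter such a plan becomes if its cost may exceed the minimum by a factor $1+\varepsilon$. We consider the parallel Blocks World with unit move costs and completely specified goals. For instances with $n$ blocks that are solvable in $h$ steps, we show that any plan can be shortened in polynomial time to $O(n^{1-\varepsilon/(4h)})$ steps, with at most $1+\varepsilon$ times as many moves ($0<\varepsilon\le1$). Our main result is that, for fixed $h\ge3$ and fixed small $\varepsilon$, this is the best that polynomial time can achieve unless $\mathrm P=\mathrm{NP}$, up to the constant in front of $\varepsilon/h$. Even if a cheapest plan is given, it is NP-hard to tell whether some cheapest plan has at most $h/\varepsilon$ steps, or whether all plans within a factor $1+\varepsilon$ of the least cost need $n^{1-O(\varepsilon/h)}$ steps. Furthermore, we prove unconditional lower bounds of the same form for every fixed cost factor between 1 and 2. For $h=2$, in contrast, $O(1/\varepsilon)$ steps always suffice.

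## 1. Introduction

When actions can be executed in parallel, the number of steps of a plan and the total cost of its actions are competing measures. Eiter, Faber, Leone, Pfeifer, and Polleres (2003) showed how both, and their two lexicographic combinations, can be optimized in the planning language $\mathcal K^c$. Their guiding example is a Blocks World with parallel moves of cost 1. On one of their benchmarks, a cheapest among the shortest plans has 5 steps and 13 moves, while a shortest among the cheapest has 9 steps and 9 moves. They note that the latter task, their problem $(\gamma)$, had apparently not been addressed before, and argue informally that it is the harder one.

These two plans are the end points of a trade-off curve, and in practice one would accept a few additional moves for a much faster plan. This raises a question which, to our knowledge, has not been studied: *how short can a nearly cheapest plan be made, and how short a one can be found efficiently?*

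There are reasons to expect a favorable answer. In the Blocks World, doubling the least cost always suffices for a plan of minimum length. In the similar time-cost trade-off problem of project scheduling, one can efficiently get within a factor $1+\varepsilon$ of the optimal cost while missing the deadline by a factor $O(1/\varepsilon)$ (Skutella, 1998). However, the answer turns out to be very different. Let $n$ be the number of blocks, and suppose that some plan with $h$ steps exists. Our contributions are the following.

- We give a polynomial-time procedure which, for $0<\varepsilon\le1$, shortens any plan to at most $14\,n^{1-\varepsilon/(4h)}$ steps and increases its cost by a factor of at most $1+\varepsilon$ (Theorem 3.1). For $h\le2$, we obtain $O(1/\varepsilon)$ steps (Proposition 3.2).

- We show that for fixed $h\ge3$ and fixed $0<\varepsilon<1$, the worst-case length is indeed $n^{1-\Theta(\varepsilon/h)}$, where the hidden constants are uniform as long as $\varepsilon$ is bounded away from 1 (Theorem 5.1). Moreover, there are instances solvable in $O(\log n)$ steps on which every plan within a factor $1.99$ of the least cost has $\Omega(n)$ steps (Corollary 5.2).

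- As the main result, we show that the worst-case bound is also the limit of efficient computation on instances which do have a cheapest plan of *constant* length. For fixed $h\ge3$ and fixed $\varepsilon$ below an absolute constant, no polynomial-time algorithm finds a plan within a factor $1+\varepsilon$ of the least cost that has fewer than $n^{1-C\varepsilon/h}$ steps, unless $\mathrm P=\mathrm{NP}$. Here $C$ is an absolute constant, and a cheapest plan may be supplied with the input (Theorem 6.2).

In particular, the length sought in problem $(\gamma)$ is NP-hard to approximate within $n^{1-\eta}$ for every $\eta>0$, even on instances solvable in three steps. The cost of a cheapest among the shortest plans is easily approximated within 2, so this gives a precise form to the intuition of Eiter et al.

We proceed as follows. Section 2 recalls the domain and describes plans by schedules. Section 3 presents the shortening procedure. In Section 4, we transform directed graphs into Blocks World instances, which we use for the worst-case bounds in Section 5 and for the complexity results in Section 6. Related work is discussed in Section 7, and Section 8 concludes. The proof of an auxiliary lemma on graphs is given in the Appendix.

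## 2. Short Review of the Parallel Blocks World

We use the domain of Eiter et al. (2003, Figure 2). No knowledge of $\mathcal K^c$ is needed.

**Instances and plans.** An *instance* $I$ consists of $n$ blocks, an initial configuration and a goal configuration. Each configuration arranges all blocks in towers on a table of unlimited size. A block is *clear* if nothing is on it. A *step* is a set of moves of distinct clear blocks. Each of them is put either on the table or on a clear block which is not moved in this step, and no two are put on the same block. A *plan* is a sequence of steps leading to the goal. Its *length* is the number of steps, and its *cost* is the number of moves.

We write $h(I)$ for the least length and $c^*(I)$ for the least cost of a plan for $I$.

**Definition 2.1** *For $\varepsilon\ge0$, let $\mathit{len}_\varepsilon(I)$ be the least length of a plan for $I$ whose cost is at most $(1+\varepsilon)\,c^*(I)$.*

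Thus $\mathit{len}_0(I)$ is the length of a shortest among the cheapest plans.

**Problem 1 [Shifting]** *Blocks $z_0,\dots,z_m$ are on the table and shall stay there. For $i=1,\dots,m$, block $b_i$ is on $z_i$ and shall be put on $z_{i-1}$.*

Two steps suffice here, since all $b_i$ can be parked on the table. A cheapest plan moves each $b_i$ once and needs $m$ steps. If only every $k$-th block is parked, we get $k+1$ steps and at most $m+m/k$ moves.

### 2.1 Sites and Schedules

A block is *settled* if it has the same support in both configurations, and this support is the table or a settled block. All other blocks are *misplaced*. The settled blocks form the same stacks in both configurations.

Each maximal stack of settled blocks is a *site*. Its *departures* are the blocks above it in the initial configuration, listed from top to bottom. Its *arrivals* are the blocks above it in the goal, listed from bottom to top. An initial tower without settled blocks gives a site which has only departures, and a goal tower without settled blocks gives a site which has only arrivals. The *events* of a site are its departures followed by its arrivals. Every misplaced block has exactly one departure and one arrival.

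Conversely, suppose that such lists are prescribed, and that no block departs from and arrives at the same site. They are realized by an instance in which each site is an additional block resting on the table.

**Definition 2.2** *A* schedule *assigns positive integer times $\mathit{dep}(b)\le\mathit{arr}(b)$ to the two events of each misplaced block $b$, such that the times strictly increase along the events of every site. Block $b$ is* direct *if $\mathit{dep}(b)=\mathit{arr}(b)$, and* parked *otherwise. The* length *of a schedule is its largest time. Its* cost *counts 1 for each direct block and 2 for each parked block.*

The following is a parallel version of the familiar normal form for Blocks World plans (Gupta & Nau, 1992).

**Proposition 2.3** *Plans and schedules can be converted into each other in polynomial time, without increasing length or cost.*

*Proof.* Consider a plan. If a block never moves, then neither does any block below it, so it is settled. For misplaced $b$, let $\mathit{dep}(b)$ and $\mathit{arr}(b)$ be the times of its first and last move. There are three kinds of consecutive events at a site.

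- If $a$ is initially on $b$, then $a$ must move before $b$ can, so $\mathit{dep}(a)<\mathit{dep}(b)$.
- If $a$ is on $b$ in the goal, then $b$ moves neither during nor after the last move of $a$, so $\mathit{arr}(b)<\mathit{arr}(a)$.
- If a settled block carries $a$ initially and $b$ in the goal, then it is clear just before the last move of $b$, so $\mathit{dep}(a)<\mathit{arr}(b)$.

Conversely, given a schedule, put each parked block $b$ on the table at time $\mathit{dep}(b)$, and put each misplaced block $b$ on its goal support at time $\mathit{arr}(b)$. Moves from the table to the table are omitted. By induction, each site holds, in the prescribed order, the blocks that have not yet departed from it and those that have already arrived. Parked blocks stand alone in between. Since the events of a site occur in order and at different times, every step is legal. □

Hence, a site has at most $h(I)$ events. If we schedule first all departures and then all arrivals as early as possible, we obtain a shortest plan in polynomial time. It moves only misplaced blocks, each at most twice, so its cost is at most $2c^*(I)$. In particular, $\mathit{len}_1(I)=h(I)$.

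## 3. Shortening Plans

Our procedure adapts the method of Valiant (1977) for reducing the depth of a graph, which deletes digits from binary labels. The precedence constraints of a schedule cannot be removed individually. Instead, a site with a violated constraint is emptied at the very beginning and filled at the very end.

**Theorem 3.1 (Plan shortening)** *Let $I$ have $n$ blocks, let $h\ge\max\{1,h(I)\}$ be an integer, and let $0<\varepsilon\le1$. From any plan of cost $c$ and length $l$, one can compute in polynomial time a plan of cost at most $(1+\varepsilon)c$ and length at most $7\min\{l,2n\}^{1-\varepsilon/(4h)}$. In particular, $\mathit{len}_\varepsilon(I)\le14\,n^{1-\varepsilon/(4h)}$.*

*Proof.* Convert the plan into a schedule and remove unused times, so that $l\le2n$. Let $m\le c$ be the number of misplaced blocks. Since $h^{1/(4h)}<1.1$, nothing needs to be done if $l\le h$. Assume $l>h$, and put $r=\lceil\log_2l\rceil$ and $k=\lfloor\varepsilon r/(4h)\rfloor$.

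The *level* of two times $t<t'$ is the most significant of the $r$ bit positions in which $t-1$ and $t'-1$ differ. A site *owns* the levels of its pairs of consecutive events. It also owns the level of $\mathit{dep}(b)<\mathit{arr}(b)$ for each parked block $b$ departing from it. Thus a site owns fewer than $2h$ levels.

Let $m_j$ be the number of blocks with an event at a site that owns level $j$. Then $\sum_jm_j\le4hm$. Let $J$ consist of $k$ positions with the smallest values $m_j$, and call a site *broken* if it owns a level in $J$. At most $4hmk/r\le\varepsilon m$ blocks have an event at a broken site.

Let $\varphi(t)\in\{0,\dots,2^{r-k}-1\}$ result from $t-1$ by deleting the bits in $J$. If $t<t'$ and their level is not in $J$, then $\varphi(t)<\varphi(t')$. We assign new times as follows.

- At a broken site, the $i$-th departure gets time $i$, and the $i$-th arrival gets time $h+2^{r-k}+i$.
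- At any other site, an event with time $t$ gets time $h+1+\varphi(t)$.

The times strictly increase at each site. The condition $\mathit{dep}(b)\le\mathit{arr}(b)$ is immediate if one of the sites of $b$ is broken. Otherwise it is preserved by $\varphi$, and a direct block stays direct. We thus have a schedule whose cost has grown by at most $\varepsilon m$. Its length is at most
$$2^{r-k}+2h\ \le\ 4\,l^{1-\varepsilon/(4h)}+2.2\,l^{1-\varepsilon/(4h)}.\qquad\square$$

For instances solvable in two steps, the behavior seen in Problem 1 is typical.

**Proposition 3.2** *If $h(I)\le2$ and $\varepsilon>0$, then any plan of cost $c$ can be turned in polynomial time into a plan of cost at most $(1+\varepsilon)c$ and length at most $4\lceil4/\varepsilon\rceil+4$.*

*Proof.* Regard the $m$ misplaced blocks as edges between their sites. There are at most $2m$ nonempty sites, and they form paths and cycles. Let $k=\lceil4/\varepsilon\rceil$, and declare every $k$-th site along each component broken. This affects at most $4m/k\le\varepsilon m$ blocks.

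The other sites fall into connected pieces with fewer than $4k$ events each. Within each piece, replace every time by 2 plus its rank among the times used in the piece. Schedule the departures of broken sites in the first two steps and their arrivals in the last two. □

## 4. Transformation from Directed Graphs

For the lower bounds, we simulate the deletion of nodes of a digraph by the parking of blocks. Digraphs have no loops, and their *degree* is the largest in- or out-degree. A set of nodes is *acyclic* if it induces no directed cycle. Its *depth* is then the largest number of nodes on a path inside it.

### 4.1 The Construction

Fix $0<\delta\le1/2$ and integers $h\ge3$ and $p\ge1$. We call $h$ *small* if $h<80/\delta$, and *large* otherwise. Put
$$\kappa=\delta^2/240,\qquad r=\lceil p/3\rceil,\qquad W=\begin{cases}1&\text{if $h$ is small,}\\ \lfloor h/3\rfloor&\text{if $h$ is large.}\end{cases}$$
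Let $G$ be a digraph with $N$ nodes and degree at most $\kappa hp$. We define an instance $I(G)$ through its sites, together with a *base cost* $c_0$.

**Step 1 (Segments and Links):** Replace each node $x$ by *segments* $x_1,\dots,x_p$, joined by *inner links* $(x_i,x_{i+1})$. Each segment consists of $W$ blocks. Replace each arc $(x,y)$ by an *outer link* $(x_i,y_j)$ with $i\ge p-r+1$ and $j\le r$. The outer links are spread evenly, so that at most $\lceil\kappa hp/r\rceil$ of them enter, and at most that many leave, any segment.

Note that $r\le p-r+1$. A walk in $G$ lifts to a walk along links which passes through $x_r,\dots,x_{p-r+1}$ for each of its nodes $x$. These are $p-2r+2\ge p/3$ segments.

**Step 2a (Sites for Small $h$):** Each segment is a single block. Since $\kappa hp<\delta p/3\le r$, at most one outer link enters it and at most one leaves it.

Node $x$ has sites $z^x_0,\dots,z^x_p$. As in Problem 1, block $x_i$ departs from $z^x_i$ and arrives at $z^x_{i-1}$. An outer link $(x_i,y_j)$ is one further block, which is the first departure of $z^y_{j-1}$ and the last arrival of $z^x_i$. We call $z^x_i$ a *front* site of $x$ if $i<r$, and a *back* site otherwise. Link blocks depart from front sites and arrive at back sites, so each site is used by at most one of them. We let $c_0$ be the number of misplaced blocks.

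**Step 2b (Sites for Large $h$):** Every link $e$, inner or outer, has four blocks $e^0,e^1,e^2,e^3$. A segment $\sigma$ with blocks $\sigma^1,\dots,\sigma^W$ has two sites.

- Its *source* has the departures $\sigma^1,\dots,\sigma^W$, followed by a pair $e^0,e^1$ for each link $e$ leaving $\sigma$.
- Its *target* has as arrivals a pair $e^3,e^0$ for each link $e$ entering $\sigma$, followed by $\sigma^1,\dots,\sigma^W$.

In addition, each link $e$ has a site with the arrivals $e^1,e^2$, and a site with the departures $e^2,e^3$. The *front* sites of $x$ are the targets of $x_1,\dots,x_r$ and the sources of $x_1,\dots,x_{r-1}$. The remaining sources and targets of its segments are its *back* sites. We let $c_0$ be $NpW$ plus five times the number of links.

### 4.2 Correspondence between Plans and Acyclic Sets

**Lemma 4.1 (Simulation)** *The instance $I=I(G)$ is computable in time polynomial in $N$, $p$ and $h$, and has the following properties.*

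*(i) $I$ has between $N$ and $4NpW$ blocks, $h(I)\le h$, and $c_0\le(1+\delta)NpW$.*

*(ii) From an acyclic set $S$ of depth $L$, one can compute in polynomial time a plan of cost at most $c_0+(N-|S|)W$ and length at most $2(L+2)pW$.*

*(iii) If $I$ has a plan of cost at most $c_0+t$ and length $l$, then $G$ has*

- *(a) an acyclic set with at least $N-t/W$ nodes, and*
- *(b) an acyclic set with at least $N-t/((1-\delta)W)$ nodes and depth at most $3l/(\delta pW)$.*

*Proof.* *(i):* For small $h$, there are $Np$ segment blocks, at most $\delta Np/3$ link blocks, and $N(p+1)$ sites. Each site has at most three events, among them at most two departures and at most two arrivals. Scheduling its departures from time 1 upwards and its arrivals from time 3 downwards shows that $h(I)\le3$.

For large $h$, at most $a=\lceil\kappa hp/r\rceil+1\le3\kappa h+2$ links enter, and at most $a$ leave, any segment. We have
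$$5a\le15\kappa h+10\le\delta h/4\le\delta W.$$
There are at most $aNp$ links, which gives the bound on $c_0$. Including one block per site, $I$ has at most $NpW+8aNp\le2NpW$ blocks. Performing all departures first and then all arrivals takes at most $2(W+2a)\le3W\le h$ steps.

*(ii):* We divide time into $L+2$ phases, and give each node $x$ a phase $\mathit{front}(x)$ for its front sites and a phase $\mathit{back}(x)$ for its back sites. For $x\in S$, both are 1 plus the number of nodes on a longest path in $S$ ending at $x$. For $x\notin S$, let $\mathit{back}(x)=1$ and $\mathit{front}(x)=L+2$. Then $\mathit{back}(x)\le\mathit{front}(x)$ for every node, and $\mathit{back}(x)<\mathit{front}(y)$ for every arc $(x,y)$.

For small $h$, a phase has $p+1$ steps. Each event of a block $x_i$ occurs in step $i$ of the phase of its site. The link block of an arc $(x,y)$ moves directly in the last step of phase $\mathit{back}(x)$. This is after the other events of its arrival site and before the other events of its departure site.

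For large $h$, a phase has $p$ rounds of $2W$ steps. The source and the target of $x_i$ are served in round $i$ of their respective phases. Within such a round,

- the arrivals of link blocks at a target occur in order during steps $1,\dots,2a$;
- the event of the $j$-th block of the segment occurs in step $2a+j$;
- the departures of link blocks from a source occur in order during steps $2a+W+1,\dots,4a+W$.

The blocks $e^1$ and $e^3$ are direct, which fixes their other events. Block $e^2$ moves directly in step $4a+W+1\le2W$ of the round in which $e^1$ moves. For every link $e=(\sigma,\tau)$, the source of $\sigma$ is served in an earlier round than the target of $\tau$. Hence $e^2$ departs before $e^3$, and $e^0$ departs before it arrives. Each link costs five moves.

In both cases, the blocks of $x_i$ are direct for $i\ne r$. Those of $x_r$ depart in phase $\mathit{back}(x)$ and arrive in phase $\mathit{front}(x)$, so they are parked exactly if $x\notin S$. This is a schedule with the claimed cost and length.

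*(iii):* Convert the plan into a schedule. For large $h$, every link costs at least five moves. Indeed, if $e^2$ is direct, then
$$\mathit{dep}(e^0)<\mathit{dep}(e^1)\le\mathit{arr}(e^1)<\mathit{arr}(e^2)=\mathit{dep}(e^2)<\mathit{dep}(e^3)\le\mathit{arr}(e^3)<\mathit{arr}(e^0),$$
so $e^0$ is parked. Thus at most $t$ segment blocks are parked. For small $h$, at most $t$ blocks are parked altogether.

Let $\xi\in\{0,\delta\}$. Call a node *live* if each of its segments has more than $\xi W$ direct blocks and, for small $h$, the link blocks of all arcs leaving it are direct. At most $t/((1-\xi)W)$ nodes are not live.

Consider a link $e=(\sigma,\tau)$ between segments of live nodes. We claim that all blocks of $\sigma$ depart before any block of $\tau$ arrives. For large $h$, this follows from $\mathit{dep}(e^0)\le\mathit{arr}(e^0)$. For small $h$, it is immediate for inner links, and for outer links we have $\mathit{dep}(\sigma)<\mathit{arr}(e)=\mathit{dep}(e)<\mathit{arr}(\tau)$.

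Consequently, the times of the direct segment blocks strictly increase along the lift of any walk through live nodes. The live nodes are therefore acyclic, and a path of $L$ live nodes forces $l\ge L\cdot(p/3)\cdot\xi W$. Taking $\xi=0$ gives (a), and taking $\xi=\delta$ gives (b). □

We shall apply the transformation to *depth-robust* graphs, in which every large set of nodes contains a long path. We need a deterministic construction, sets of arbitrarily small density, and a loss in the exponent that is inversely proportional to the degree. The published statements known to us do not combine these features, so the Appendix contains a proof of the following tool.

**Lemma 4.2 (Depth-robust graphs)** *For every $0<\delta<1$ there is a constant $K$ with the following property. For every fixed real $d>0$, there are acyclic digraphs $D_M$ of degree at most $d$, computable in time polynomial in $M$, which have at least $M$ and at most $M^{1+o(1)}$ nodes. For all sufficiently large $M$, every set containing at least a fraction $\delta$ of the nodes of $D_M$ has depth at least $M^{1-K/d}$.*

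## 5. Plan Length in the Worst Case

We first show that the exponent in Theorem 3.1 has the right form, regardless of computational resources.

**Theorem 5.1 (Length of nearly cheapest plans)** *For every $0<\eta\le1/2$ there is a constant $C$ such that the following holds. For all $h\ge3$, all $0<\varepsilon\le1-\eta$, and all $n$ sufficiently large in terms of $\eta$, $h$ and $\varepsilon$, some instance $I$ with at most $n$ blocks satisfies $h(I)\le h$ and $\mathit{len}_\varepsilon(I)\ge n^{1-C\varepsilon/h}$.*

*Proof.* Let $\delta=\eta/4$ and $p=\lfloor(1-\eta)/\varepsilon\rfloor$, so that $p\ge1$ and $p\ge1/(4\varepsilon)$. Consider any acyclic $G$ with $N$ nodes and degree at most $\kappa hp$, and let $I=I(G)$. By Lemma 4.1(ii), $c^*(I)\le c_0$. A plan of cost at most $(1+\varepsilon)c^*(I)$ thus exceeds $c_0$ by at most $(1-4\delta)(1+\delta)NW\le(1-\delta)^2NW$. By Lemma 4.1(iii)(b),
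$$\mathit{len}_\varepsilon(I)\ \ge\ \frac{\delta pW}{3}\cdot\min\{\mathit{depth}(S):|S|\ge\delta N\}.\tag{1}$$

Now put $\theta=\varepsilon/h$, and take $G=D_M$ with $d=\kappa hp$ and $M=\lfloor n^{1-\theta}\rfloor$. Then $K/d\le C_1\theta$ for $C_1=4K/\kappa$. For large $n$, the instance has at most $4pW\,M^{1+o(1)}\le n$ blocks, and (1) gives
$$\mathit{len}_\varepsilon(I)\ge(\delta/3)\,M^{1-C_1\theta}\ge n^{1-(C_1+2)\theta}.\qquad\square$$

For $h=3$, these instances have a plan which moves each misplaced block exactly once. The effect is therefore not caused by the deadlocks that make sequential Blocks World planning hard.

We can also locate the point at which additional moves stop giving more than a constant factor in length.

**Corollary 5.2** *Fix $0<\varepsilon<1$. Every family of instances with $h(I)=o(\log n)$ has $\mathit{len}_\varepsilon(I)=o(n)$. On the other hand, there is an infinite family with $h(I)=O(\log n)$ and $\mathit{len}_\varepsilon(I)=\Omega(n)$.*

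*Proof.* The first part follows from Theorem 3.1. For the second, we may assume $\varepsilon\ge1/2$. Let $\eta=1-\varepsilon$, so that $\delta=\eta/4$ and $p=1$ in (1).

Alwen, Blocki, and Pietrzak (2018) show that for every $\beta>0$ there are acyclic digraphs with $N$ nodes and in-degree $O(\log N)$ in which deleting $aN$ nodes leaves depth at least $bN$, whenever $a+b\le1-\beta$. Take $\beta=\delta/8$. At most $\delta N/2$ nodes have an out-degree above $2/\delta$ times the maximum in-degree, and we remove the arcs leaving them. The resulting graph $G$ has degree $O(\log N)$, and every set of at least $\delta N$ nodes has depth at least $\delta N/4$.

Choose $h=O(\log N)$ such that $\kappa h$ bounds the degree. Then (1) gives $\mathit{len}_\varepsilon(I(G))\ge\delta^2NW/12\ge\delta^2n/48$. □

## 6. Computational Complexity

Theorem 3.1 makes no attempt to exploit the structure of an instance. One might hope for an algorithm which does much better whenever a cheap and short plan exists. We now show that this is not possible unless $\mathrm P=\mathrm{NP}$.

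### 6.1 Problem Setting

Finding a cheapest plan is already NP-hard (Gupta & Nau, 1992). To isolate the difficulty caused by plan length, we include a cheapest plan in the input. We reduce from the following form of the PCP theorem. In a *3CNF-5 formula*, every clause has three literals over distinct variables, and every variable occurs in five clauses.

**Proposition 6.1 (Feige, 1998)** *For some $0<\zeta<1$, it is NP-hard to distinguish satisfiable 3CNF-5 formulas from those in which every assignment satisfies at most a fraction $1-\zeta$ of the clauses.*

### 6.2 Results

**Theorem 6.2 (Complexity of plan shortening)** *There are absolute constants $\varepsilon_0>0$ and $C$ such that the following problem is NP-hard for every fixed $h\ge3$ and $0<\varepsilon\le\varepsilon_0$. Given an instance $I$ with $n$ blocks and $h(I)\le h$, together with a cheapest plan for $I$, distinguish between*

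*(a) $\mathit{len}_0(I)\le h/\varepsilon$, and*

*(b) $\mathit{len}_\varepsilon(I)\ge n^{1-C\varepsilon/h}$.*

Intuitively, we place a copy of a formula at each node of a depth-robust graph. A cheapest plan selects one literal from each copy of each clause, and all selections cost the same. A consistent selection gives a short plan. If the formula is far from satisfiable, then some contradictory pair of literals is selected in a constant fraction of the copies, and this single pair forces a long plan.

*Proof.* *Parameters:* Let $\delta=\zeta/48$, and let $\kappa$ and $K$ be the corresponding constants from Section 4. Put $C_1=16K/(\kappa\delta)$, $C=C_1+4$, and $\varepsilon_0=\min\{\kappa\delta/4,\,1/C\}$. Given $h$ and $\varepsilon$, let
$$\theta=\varepsilon/h,\qquad p=\lfloor\delta/\varepsilon\rfloor,\qquad d=\kappa hp/8.$$
Since $p\ge\delta/(2\varepsilon)$, we have $\kappa hp\ge6$ and $K/d\le C_1\theta$.

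*Construction:* Let $\phi$ be a 3CNF-5 formula with $g$ clauses. By taking disjoint copies, we may assume that $g$ exceeds any given constant. Two literal occurrences *conflict* if they are complementary. Each of the $3g$ occurrences conflicts with at most four others, so there are at most $6g$ conflicting pairs.

Let $M=g^{\lceil1/\theta\rceil}$, and let $D=D_M$ be the graph of Lemma 4.2 for $\delta$ and $d$, with $N_0$ nodes. The digraph $G$ has the $N=3gN_0$ nodes $(x,v)$, where $x$ is a node of $D$ and $v$ is an occurrence. It has two kinds of arcs:

- $(x,v)\to(x,w)$, for all distinct occurrences $v,w$ in the same clause;
- $(x,v)\to(y,w)$, whenever $(x,y)$ is an arc of $D$ and $v,w$ conflict.

The degree of $G$ is at most $2+4d\le\kappa hp$. Let $I=I(G)$. It is computable in polynomial time, and $h(I)\le h$.

*A cheapest plan:* The arcs of the first kind partition $G$ into triples in which any two nodes form a cycle. An acyclic set thus has at most one node per triple. Conversely, every set with one node per triple is acyclic, because $D$ is. By Lemma 4.1(ii) and (iii)(a),
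$$c^*(I)=c_0+\tfrac23NW,$$
and each such set yields a cheapest plan in polynomial time. We output the plan obtained by selecting the first occurrence of every clause.

*Satisfiable formulas:* Fix a satisfying assignment and select a true occurrence in each clause. Let $S$ contain all $(x,v)$ such that $v$ is selected. Then $S$ has one node per triple and spans no arc, so its depth is 1. By Lemma 4.1(ii), some cheapest plan has length at most $6pW\le2ph\le h/\varepsilon$.

*Formulas far from satisfiable:* Suppose that no assignment satisfies more than $(1-\zeta)g$ clauses. Consider a plan of length $l$ and cost at most $(1+\varepsilon)c^*(I)$. Since $c^*(I)\le3NpW$ and $\varepsilon p\le\delta$, its cost is at most $c_0+(\frac23+3\delta)NW$. Furthermore, $(\frac23+3\delta)/(1-\delta)\le\frac23+8\delta$. Lemma 4.1(iii)(b) therefore gives an acyclic set $S$ with
$$|S|\ \ge\ (\tfrac13-8\delta)N=(1-\zeta/2)\,gN_0\qquad\text{and}\qquad\mathit{depth}(S)\le3l/\delta.$$

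Let $S_x=\{v:(x,v)\in S\}$, and let $f_x$ be the number of conflicting pairs within $S_x$. Removing one member of each such pair leaves consistent occurrences from distinct clauses. Hence $|S_x|-f_x\le(1-\zeta)g$. Summing over $x$ yields
$$\sum_xf_x\ \ge\ \zeta gN_0/2.$$
So some conflicting pair $\{v,w\}$ is contained in $S_x$ for at least $\zeta N_0/12\ge\delta N_0$ nodes $x$. By Lemma 4.2, these nodes contain a path $x^1,x^2,x^3,\dots$ of $D$ with at least $M^{1-C_1\theta}$ nodes. Then $(x^1,v),(x^2,w),(x^3,v),\dots$ is a path in $S$. For large $g$, it follows that
$$l\ \ge\ (\delta/3)\,M^{1-C_1\theta}\ \ge\ M^{1-(C_1+1)\theta}.$$

Finally, $g\le M^\theta$, and hence $M\le n\le12pW\,gN_0\le M^{1+3\theta}$ for large $g$. We conclude that $l\ge n\,M^{-(C_1+4)\theta}\ge n^{1-C\theta}$. □

**Corollary 6.3** *Assume $\mathrm P\ne\mathrm{NP}$. The following statements hold even if a cheapest plan is part of the input.*

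*(i) For fixed $h\ge3$ and $0<\varepsilon\le\varepsilon_0$, no polynomial-time algorithm finds, for all instances with $h(I)\le h$ and $\mathit{len}_0(I)\le h/\varepsilon$ and sufficiently many blocks, a plan of cost at most $(1+\varepsilon)c^*(I)$ and length less than $n^{1-C\varepsilon/h}$.*

*(ii) For fixed $\eta>0$, no polynomial-time algorithm approximates $\mathit{len}_0(I)$ within a factor $n^{1-\eta}$, even if $h(I)\le3$.*

*Proof.* For (i), the cost and length of the output can be checked in polynomial time, and no such plan exists in case (b) of Theorem 6.2. For (ii), apply the theorem with $h=3$ and $C\varepsilon/3<\eta$, and use $\mathit{len}_0(I)\ge\mathit{len}_\varepsilon(I)$. □

On the same inputs as in (i), Theorem 3.1 achieves length $14\,n^{1-\varepsilon/(4h)}$. The two bounds thus agree up to the constant in front of $\varepsilon/h$.

## 7. Related Work

Gupta and Nau (1992) proved that minimizing the number of moves in the Blocks World is NP-hard, and traced this to deadlocks. Our triples are deadlocks of this kind. Selman (1994) showed hardness of approximation within some constant factor, and Slaney and Thiébaux (2001) studied efficient algorithms with factor 2. These works concern sequential plans. The parallel domain and the combined criteria considered here are taken from Eiter et al. (2003), whose complexity results are for the whole language $\mathcal K^c$ rather than for a fixed domain.

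Bäckström (1998) showed that minimizing the parallel execution time of a given plan by deordering or reordering is hard to approximate in general planning formalisms. There the actions are kept, whereas we may replace them and add new ones.

For the discrete time-cost trade-off problem, Skutella (1998) approximates the cost within $1/(1-\mu)$ while exceeding the deadline by a factor $1/\mu$, for any $0<\mu<1$. Theorem 6.2 excludes such a guarantee for the Blocks World. The difference is that paying for a job shortens a chain of dependencies, while parking a block cuts the chain in two.

The closest hardness results concern the deletion of nodes to destroy long paths. Under the Unique Games Conjecture, Svensson (2012) separates constant from almost linear depth in graphs of unbounded degree, with a much larger gap in the number of deleted nodes than ours. Under the same assumption, Blocki, Lee, and Zhou (2020) treat constant in-degree, with sublinear deletion sets and polynomial depth in both cases. Theorem 6.2 needs bounded degree, a linear gap in the deletion budget, and constant depth in the positive case, all at once. Arranging copies of a hard instance in layers is an idea found in Svensson's work and in that of Daboul, Held, and Vygen (2020). We connect the layers by a sparse depth-robust graph.

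Depth reduction and depth-robust graphs go back to Erdős, Graham, and Szemerédi (1975), Valiant (1977), and Schnitger (1983). Blocki and Cinkoske (2021) discuss the gap between these upper and lower bounds, and Blocki, Cinkoske, Lee, and Son (2022) give explicit constructions of logarithmic degree. Step 1 of our transformation is a variant of the degree reduction of Alwen, Blocki, and Pietrzak (2017).

The Appendix also uses known ideas. Arc lengths with a roughly harmonic distribution were used by Alwen, Blocki, and Harsha (2017), and the removal of locally sparse points is due to Erdős et al. Lemma A.1 combines the binary search argument of Ergün, Kannan, Kumar, Rubinfeld, and Viswanathan (2000) with the description of ancestors in random search trees (Seidel & Aragon, 1996).

## 8. Conclusion and Outlook

We have analyzed the trade-off between steps and moves in the parallel Blocks World with unit costs and complete goals. If an instance is solvable in two steps, a small allowance in cost yields a plan of bounded length. For fixed $h\ge3$ and small fixed $\varepsilon$, the length $n^{1-\Theta(\varepsilon/h)}$ is both the worst case and, unless $\mathrm P=\mathrm{NP}$, the best that can be efficiently guaranteed from a given cheapest plan. The latter remains true when a cheapest plan of constant length is known to exist.

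Some questions remain open. We have not determined the constant in front of $\varepsilon/h$. Theorem 5.1 covers all fixed cost factors between 1 and 2, but Theorem 6.2 is proved only for factors up to $1+\varepsilon_0$. Finally, our instances are highly structured, and it would be interesting to know the trade-off for the random instances commonly used as benchmarks.

## Appendix A. Proof of Lemma 4.2

In a sequence $f_1,\dots,f_m$ of numbers, we say that two indices $i<j$ are *inverted* with each other if $f_i\ge f_j$.

**Lemma A.1** *The number of distinct values among $f_1,\dots,f_m$ is at least*
$$\sum_{i=1}^m\exp\Big(-\sum_{j\text{ inverted with }i}\frac1{|i-j|}\Big).$$

*Proof.* Let $U_1,\dots,U_m$ be independent and uniform in $[0,1]$. Call $j\ne i$ an *ancestor* of $i$ if $U_j$ is the least of the variables with indices between $i$ and $j$, inclusive. Call $i$ *found* if none of its ancestors is inverted with it.

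Suppose that $i<i'$ are both found, and let $j$ minimize $U_j$ on $[i,i']$. For each of $i$ and $i'$, the index $j$ is equal to it or is an ancestor of it. Hence $f_i<f_{i'}$. So the found indices have distinct values.

Fix $i$. The events that $j$ is an ancestor of $i$, for $j>i$, are the record events of the sequence $U_i,U_{i+1},\dots$. They are independent and have probabilities $1/(|i-j|+1)$. The same holds for $j<i$.

Now consider the event that $i$ has no inverted ancestor on the left, and the event that it has none on the right. They are independent given $U_i$, and both conditional probabilities are non-increasing in $U_i$. By Chebyshev's association inequality, $i$ is found with probability at least $\prod_j(1+1/|i-j|)^{-1}$, where $j$ ranges over the indices inverted with $i$. The claim follows from $1+u\le e^u$ and linearity of expectation. □

**Proof of Lemma 4.2:** *Ingredients:* There is a constant $\Delta=\Delta(\delta)$ such that, for every square number $q$, one can efficiently construct a $\Delta$-regular multigraph on $q$ vertices in which every set of at least $\delta q/4$ vertices has at least $3q/4$ neighbors. By the expander mixing lemma, a fixed power of the Margulis–Gabber–Galil expander will do (see Hoory, Linial, & Wigderson, 2006).

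Put $\xi=\delta/8$ and $K=20\Delta^2/\xi^2$. If $d<\Delta^2$, then $M$ isolated nodes satisfy the claim. Otherwise let $k=\lfloor d/\Delta^2\rfloor\ge d/(2\Delta^2)$.

Let $H=\sum_{s=1}^M1/s$, and let $\mu$ be the distribution on $\{1,\dots,M\}$ with $\mu(s)=1/(sH)$. Put $\rho=\lceil\log_2M\rceil+1$. We choose offsets $s_1,\dots,s_P\in\{1,\dots,M\}$ whose empirical distribution $\nu$ satisfies
$$\Big|\sum_s\big(\mu(s)-\nu(s)\big)\,\omega^s\Big|\le\frac1{k\rho}\qquad\text{for all complex }\omega\text{ with }\omega^{2M}=1.\tag{2}$$
By Hoeffding's inequality for the $4M$ real and imaginary parts, $P=O(k^2\log^3M)$ independent samples from $\mu$ suffice, and we take $P$ to be a square. The method of conditional probabilities (Raghavan, 1988) finds such offsets deterministically in time polynomial in $M$.

*Construction:* Let $Q=\{1,\dots,P\}^k$ and $q=|Q|=M^{o(1)}$, and fix an expander as above on $Q$. The nodes of $D_M$ are the pairs in $\{1,\dots,M\}\times Q$. For every $\pi\in Q$, every $i\le k$, and all expander neighbors $\pi',\pi''$ of $\pi$, we include the arcs
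$$(x,\pi')\to(x+s_{\pi_i},\,\pi'')\qquad\text{for }1\le x\le M-s_{\pi_i}.$$
This graph is acyclic and has degree at most $\Delta^2k\le d$.

*Medians:* Let $S$ have at least $\delta Mq$ nodes and depth $L$. Label each node of $S$ by the number of nodes on a longest path in $S$ ending there. Call $x$ *rich* if $S$ contains at least $\delta q/2$ nodes $(x,\pi)$. The set $R$ of rich points has size at least $\delta M/2=4\xi M$.

For $x\in R$, let $f(x)\in\{1,\dots,L\}$ be a median of the labels of these nodes. Let $A_x$ be the expander neighborhood of the set of all $\pi$ such that $(x,\pi)\in S$ has a label at least $f(x)$. Define $B_x$ in the same way for labels at most $f(x)$. Both sets have size at least $3q/4$. Let
$$Z=\{(x,y)\in R^2:x<y,\ f(x)\ge f(y)\}.$$

*The weight of $Z$ under $\nu$:* Let $A\subseteq Q$ have size at least $3q/4$, and choose $\pi\in Q$ and $i\le k$ uniformly. Call $j\in\{1,\dots,P\}$ *bad for $A$* if $\Pr[\pi\in A\mid\pi_i=j]\le1/2$. Let $\beta$ be the fraction of bad $j$, and let $F(\pi)$ be the fraction of bad coordinates of $\pi$. Then $\mathbb EF=\beta$, $\operatorname{Var}F\le\beta/k$, and $\mathbb E[1_AF]\le\beta/2$. By the Cauchy–Schwarz inequality,
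$$\beta/4\le|\operatorname{Cov}(1_A,F)|\le\tfrac12\sqrt{\beta/k},$$
so $\beta\le4/k$.

Let $(x,y)\in Z$ and $y=x+s_j$. If $j$ were bad for neither $A_x$ nor $B_y$, then some $\pi\in A_x\cap B_y$ would have a coordinate equal to $j$. This would give an arc within $S$ from a label at least $f(x)$ to a label at most $f(y)$, which is impossible since labels increase along arcs. Counting the pairs $(x,j)$ and $(y,j)$ with bad $j$, we obtain
$$\sum_{(x,y)\in Z}\nu(y-x)\le8M/k.$$

*The weight of $Z$ under $\mu$:* Extend $\mu$ and $\nu$ by zero. By (2), the circulant matrix of $\mu-\nu$ modulo $2M$ has operator norm at most $1/(k\rho)$. Hence, for all $X,Y\subseteq\{1,\dots,M\}$,
$$\Big|\sum_{x\in X,\,y\in Y}(\mu-\nu)(y-x)\Big|\le\frac{\sqrt{|X||Y|}}{k\rho}.$$

Write the ranks of the values of $f$ with $\rho-1$ bits. The relation $f(x)\ge f(y)$ on $R^2$ is a disjoint union of $\rho$ families of rectangles $X\times Y$. One family covers equality, with a rectangle for each value. Each of the others covers one position of the first differing bit, with a rectangle for each common prefix. Within a family, the sets $X$ are disjoint, and so are the sets $Y$. Each family thus contributes an error of at most $M/(k\rho)$, by Cauchy–Schwarz. Since pairs with $y\le x$ have weight zero, we get
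$$\sum_{(x,y)\in Z}\frac1{y-x}\le\frac{9MH}{k}.\tag{3}$$

*Conclusion:* Let $\mathit{rk}(x)$ be the rank of $x$ in $R$. Call $x\in R$ *sparse* if $|\mathit{rk}(y)-\mathit{rk}(x)|<\xi|y-x|$ for some witness $y\in R$. Take the least $x$ that has a witness $y>x$, remove the interval $[x,y)$, and repeat from $y$ onwards. The removed intervals are disjoint and cover all points with a witness to their right. In each of them, $R$ has density below $\xi$. By symmetry, at most $2\xi M$ points are sparse, so at least $2\xi M$ points of $R$ are not.

By (3), the sum of $1/|\mathit{rk}(x)-\mathit{rk}(y)|$ over all $y$ inverted with $x$, averaged over the non-sparse $x$, is at most
$$\frac1{2\xi M}\cdot\frac2\xi\cdot\frac{9MH}{k}=\frac{9H}{\xi^2k}.$$
We apply Lemma A.1 to the sequence $(f(x))_{x\in R}$ and keep only the terms of the non-sparse points. Using Jensen's inequality and $H\le1+\ln M$, we obtain for large $M$
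$$L\ \ge\ 2\xi M\,e^{-9H/(\xi^2k)}\ \ge\ M^{1-10/(\xi^2k)}\ \ge\ M^{1-K/d}.\qquad\square$$
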